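# Token Chasing Can Be Exponentially Slower than Coalescing Random Walks under Worst-Case Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TCM algorithm of Salehkaleybar and Golestani speeds up the Coalescing Random Walk (CRW) algorithm on several standard topologies by letting tokens chase the trails of tokens with larger identifiers. We show that this improvement does not extend to all networks, and we determine how badly it can fail. Throughout, the sending probability is a fixed constant in $(0,1)$. For every $\eta>0$ and all large $n$, we construct a planar $n$-node network on which CRW uses $O(\log n)$ time and $O(n\log n)$ messages on average. With suitably ordered identifiers, TCM needs at least $n^{1/2-\eta}$ time and $n^{5/4-\eta}$ messages there, with high probability. Both exponents are optimal. On every connected graph of maximum degree $\Delta$, the average time of TCM is $O(\sqrt\Delta\log n)$ times that of CRW, and when the latter is polylogarithmic, TCM sends at most $n^{5/4}\,\mathrm{polylog}(n)$ messages on average. Uniformly random identifiers remove the exponential gap on every graph.

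## I. Introduction

Tokens give a simple way to compute a sum, a maximum or a similar function of values stored across a network. Every node places its value on a token, tokens that meet combine their values, and the last token holds the result. In the CRW algorithm the tokens perform random walks. Its running time has been bounded on general graphs in terms of spectral gaps, hitting times and meeting times [2]–[4].

Salehkaleybar and Golestani [1] added memory to this scheme. In their Token-based function Computation with Memory (TCM) algorithm, every token has a unique identifier (UID). A node remembers the largest token it has seen and forwards smaller tokens after it. Chasing of a related kind was used earlier for leader election [5]. On complete graphs, [1] reduces the average time from $\Theta(n)$ to $O(\sqrt{n\log n})$. Heuristic arguments and simulations there also indicate gains on Erdős–Rényi graphs and tori. The algorithm permits any distinct UIDs, and random UIDs are mentioned as one way of obtaining them.

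There are two reasons to expect that chasing never does much harm. First, a token only has to find a trail, and the paths of two walks intersect no later than the walks meet (see [6] for intersection times). Second, the pointers resemble the tree built by Wilson's algorithm [7]. The law of that tree does not depend on the order in which the walks are released. Its path from any node to the root is a loop-erased walk, whose mean length is at most the mean hitting time of the root.

We show that this expectation is false. Unlike Wilson's algorithm, TCM keeps the marks that a token leaves on its loops, and this biases the pointers. By sorting the UIDs along a path, we steer the pointers along a route that a random walk would hardly ever take. Sorted identifiers are a classical worst case for ring election [8], where the route is fixed in advance. Here every pointer is set by an unbiased random step.

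Let $T_{TCM},T_{CRW}$ denote the average running times and $M_{TCM},M_{CRW}$ the average numbers of messages. For a fixed sending probability in $(0,1)$, we prove the following.

- **An exponential slowdown.** For every $\eta>0$, there are planar networks with $T_{CRW}=O(\log n)$ and $M_{CRW}=O(n\log n)$ on which some UID order gives $T_{TCM}=\Omega(n^{1/2-\eta})$ and $M_{TCM}=\Omega(n^{5/4-\eta})$.
- **Matching exponents.** For every connected graph of maximum degree $\Delta$ and every UID order, $T_{TCM}=O(\sqrt\Delta\,T_{CRW}\log n)$ and $M_{TCM}=O(n\Delta^{1/4}(T_{CRW}\log n)^{3/2})$. Hence the largest possible value of $T_{TCM}/T_{CRW}$ is $n^{1/2+o(1)}$.
- **A remedy.** With a uniformly random UID order, $T_{TCM}=O(T_{CRW}^2\log^4 n)$ on every connected graph.

The examples do not contradict the bounds of [1], which concern other topologies. We know of no earlier separation in this direction.

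Section II recalls the algorithm and proves its basic properties. Section III constructs and analyzes the networks. Section IV treats general graphs, and Section V concludes. Two proofs are deferred to the appendices.

## II. The TCM Algorithm

### A. System model

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes. We write $\pi(v)=\deg(v)/2|E|$. Nodes have independent Poisson clocks of rate one. A token move is instantaneous and costs one message.

Initially every node holds one token, named after that node. Tokens are compared by UID, and the largest is the *leader*. We count time and messages up to the time $T_{run}$ at which one token remains. The final broadcast is common to both algorithms and is omitted.

The sending probability $p\in(0,1)$ is fixed. Constants $c,C>0$ may change from line to line and may depend on $p$. In Section III they may also depend on $\eta$. Logarithms are natural unless a base is shown.

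### B. Description of the algorithm

In CRW, a node whose clock ticks sends its token, if it has one, to a uniform neighbor.

In TCM, the *owner* of a node is the largest token that has visited it, where birth counts as a visit. A token is *free* if it owns its current node, and *chasing* otherwise. When the clock of an occupied node ticks, one of two rules applies.

- A free token stays with probability $1-p$. Otherwise it moves to a uniform neighbor, and the node records this edge as its *pointer*.
- A chasing token moves along the pointer.

Tokens at the same node merge and keep the larger UID.

**Lemma II.1.**

(a) *The algorithm can be realized with independent simple random walks $X_x$ of rate $p$, where $X_x(0)=x$. Token $x$ is free and follows $X_x$ until the first time $\tau_x$ at which $X_x$ is at a node that a larger token has visited while free. It is never free afterwards. These walks determine all owners and pointers.*

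(b) *Following pointers from a node until a free token is found gives a simple path, along which the owners are nondecreasing. We call it the* route *of the node.*

(c) *At time $t$, the number of steps along the route of a given node to its first occupied node is stochastically at most Poisson with mean $t$.*

*Proof.* Label each node by the pair (owner, time of the owner's last arrival), ordered lexicographically. We claim that the pointer of every node without a free token leads to a larger label. This follows by induction over moves. Labels never decrease, and a label changes only on the arrival of a token that is then free. When a free token departs, the new pointer leads to a larger label. A chasing token moves to a node whose owner is still larger than itself, so it remains chasing and changes no label or pointer. The claim gives (a) and (b).

The pointer of an empty node cannot change before a token arrives there. Hence the distance in (c), which is initially zero, grows only when the token at its far end moves. This happens at rate at most one and adds at most one step. ∎

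### C. Termination of the algorithm

The next lemma uses the catch-up argument of [1].

**Lemma II.2.** *Fix $t,L\ge0$ and $q\ge\log n$. Let $\mathcal E$ be the event that, at time $t$, only the leader is free and every route reaches a node owned by the leader within $L$ steps. Then*
$$\Pr\{\mathcal E,\ T_{run}>C(t+L+q)\}\le e^{-q}.$$

*Proof.* Follow a chasing token through its mergers after time $t$. Only the leader changes pointers, so within $L$ moves the token reaches a node owned by the leader. Index each such node by the step at which the leader last arrived there. Every further move of the token increases this index.

If the token has not joined the leader by time $t'$, its number of moves in $[t,t']$ is therefore at most $L$ plus the number of moves of the leader in $[0,t']$. These moves occur at rates $1$ and $p<1$. For $t'=C(t+L+q)$, Poisson tail bounds make the probability at most $e^{-2q}$. Sum over the tokens. ∎

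## III. Performance Analysis of the CRW and TCM Algorithms on Cable Networks

### A. The cable network

Fix an integer $B\ge4$ and put $R=16B$ and $K=R^2$. An even integer $m=m(B)$ will be chosen in Section III-C. The parameter $k$ tends to infinity.

**Definition III.1.** A *cable of weight $w$* has *stations* $s_0,\dots,s_m$, with consecutive stations joined by $w$ internally disjoint paths of length two. Its ends $s_0,s_m$ are *junctions*. Its *middle* is $s_{m/2}$, which is $m$ edges from either end. Different cables share only junctions.

Number the vertices of the complete $B$-ary tree of height $k$ by $1,\dots,N$ in post-order, so that $N$ is the root. These vertices and a *hub* $0$ will be the junctions. Let $h(v)$ be the height of $v$, with leaves at height zero and $h(0)=\infty$.

The subtree of $u$ is an interval $(e(u),u]$. The junction $e(u)$ is the hub, or else the preceding sibling of $u$ or of an ancestor of $u$. Thus $h(e(u))\ge h(u)$. Put $v^*=e(\mathrm{parent}(v))$ and $N^*=0$. Then $v^*<v$ and $h(v^*)>h(v)$.

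A *branch* has two cables for each $v\in\{1,\dots,N\}$:

- the *backbone cable* of $v$, from $v-1$ to $v$, of weight $R^{h(v)}$;
- the *shortcut* of $v$, from $v$ to $v^*$, of weight $KR^{h(v)}$.

We use three properties of a junction $v\ge1$.

**(P1)** We have $h(v-1)\ge h(v)-1$. If $v<N$, then $v+1$ is the parent of $v$ or a leaf.

**(P2)** Say that the shortcut of $y$ *bypasses* $v$ if $y^*<v\le y$. In that case $y=N$, or $v$ is a proper descendant of the parent of $y$. So at most $Bk+1$ shortcuts bypass $v$, and each has $h(y^*)>h(v)$.

**(P3)** For each $i<h(v)$, at most $B$ junctions $y$ of height $i$ have $y^*=v$, because distinct subtrees of equal height are disjoint. Adding the weights at $v$ gives
$$KR^{h(v)}\le\deg(v)\le2KR^{h(v)}.$$

A branch has $\Theta(\sum_jB^{k-j}R^j)=\Theta(R^k)$ nodes and edges, and at least $KR^k$ of its edges meet the hub.

The *cable network* consists of $R^k$ branches sharing the hub. Given a large $n$, take the largest $k$ that uses at most $n$ nodes, and attach the remaining nodes to the hub as pendant nodes. Then
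$$n=\Theta(R^{2k}),\qquad |E|=O(n),\qquad \pi(0)\ge c.$$
The intervals $(v^*,v]$ are pairwise nested or disjoint. The shortcuts can thus be drawn as noncrossing arcs over the backbone, and the network is planar.

**UID order.** The hub gets the largest UID. The stations of the backbone cables come next, one branch after another, with UIDs decreasing along each backbone from the hub to $N$. Their tokens are the *backbone tokens*. All other nodes get smaller UIDs in any order.

### B. Time and message complexities of the CRW algorithm

The *skeleton* of a walk in a branch records its current junction each time it reaches a junction different from the previous one. It stops at the hub. From $v$ it crosses a cable of weight $w$ with probability $w/\deg(v)$, so it is reversible with respect to the degrees.

**Lemma III.1.** *The skeleton makes at most four visits to its starting junction on average. For $q\ge1$, a walk of rate $p$ or $1$, from any node, reaches the hub by time $C(k+q)$ with probability at least $1-e^{-q}$.*

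*Proof.* Let $\phi(v)=2^{-h(v)}$. By (P1) and (P3), one skeleton step from $v$ multiplies $\phi$ on average by at most
$$\frac12+\frac2K+\frac1R+B\sum_{d\ge1}\Big(\frac2R\Big)^d<\frac34.$$
The terms come from the shortcut of $v$, the backbone cable to $v-1$, the backbone cable to $v+1$, and the shortcuts ending at $v$.

After $r$ steps, the skeleton is therefore at its start with probability at most $(3/4)^r$. It is away from the hub with probability at most $2^k(3/4)^r$.

Each step lasts as long as a reflected simple random walk takes to reach $2m$. These durations are independent and have an exponential moment that does not depend on $k$. The initial time to reach a junction also has such a moment. A Chernoff bound completes the proof. ∎

**Theorem III.1.** *On the cable network, $T_{CRW}=O(\log n)$ and $M_{CRW}=O(n\log n)$.*

*Proof.* By Lemma III.1, the Laplacian of the walk killed at the hub has smallest eigenvalue at least $c$. By interlacing, the unkilled walk has spectral gap at least $c$. A pair of independent walks has the same gap.

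A stationary reversible chain with gap $\lambda$ avoids a set of stationary mass $\mu$ up to time $t$ with probability at most $e^{-\lambda\mu t}$ [9, Ch. 3]. Apply this to the pair and the state $(0,0)$, which has mass $\pi(0)^2\ge c$. Every starting pair has mass at least $n^{-4}$, so two given tokens remain separate at time $t$ with probability at most $n^4e^{-ct}$. A union bound gives $T_{CRW}=O(\log n)$. Messages are sent at rate at most $n$. ∎

### C. Length of the routes in the TCM algorithm

In this part we consider an *isolated* branch, in which the leader stays at the hub forever. Every other token stops being free on reaching the hub, if not earlier. Thus the pointers eventually stop changing.

*Group $v$* consists of the $m$ tokens born at the stations $s_1,\dots,s_m=v$ of the backbone cable of $v$. For a set $A$ of middles of shortcuts, let $f_A(v)$ be the probability that a random walk from $v$ reaches $A$ before any junction smaller than $v$.

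The following lemma is the source of the bias. An entire group is much less likely to reach $A$ while free than a single random walk from $v$ is to reach it.

**Lemma III.2.** *For every $\varepsilon>0$ there is an even $m=m(B,\varepsilon)$ such that the following holds for all $k$, $v$ and $A$. Conditionally on the walks of groups $1,\dots,v-1$, the probability that some token of group $v$ visits $A$ while free is at most $\varepsilon f_A(v)$.*

*Proof.* See Appendix A. ∎

**Lemma III.3.** *For every set $A$ of middles of shortcuts, $\sum_{v=1}^Nf_A(v)\le32|A|$.*

*Proof.* See Appendix B. ∎

Fix $\varepsilon=1/(200B)$ and the corresponding $m$. Put
$$L=\tfrac12(B/2)^k.$$

**Lemma III.4.** *With probability at least $2^{-k-1}$, the final route from $N$ to the hub in an isolated branch has length at least $L$.*

*Proof.* For a leaf $x$ of the tree, let $A_x$ be the set of middles of the shortcuts that bypass $x$. By (P2), $|A_x|\le2Bk$. Call $x$ *protected* if no backbone token visits $A_x$ while free. Expose the groups in order. Lemmas III.2 and III.3 give
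$$\Pr\{x\text{ is protected}\}\ge\prod_v\big(1-\varepsilon f_{A_x}(v)\big)\ge e^{-128\varepsilon Bk}\ge2^{-k}.$$

By Lemma II.1(b), every node on the route from $N$, other than the hub, is owned by a backbone token. If $x$ is protected, the route therefore avoids $A_x$. Every path from $N$ to the hub that avoids $A_x$ passes through the middle of the backbone cable of $x$.

Hence the length of the route is at least the number $Y$ of protected leaves. We have $Y\le B^k$ and $\mathbb EY\ge2L$, so $\Pr\{Y\ge L\}\ge L/B^k=2^{-k-1}$. ∎

### D. Time and message complexities of the TCM algorithm

**Theorem III.2.** *For every $\eta>0$ there is a $B$ such that, on the cable network with the above UID order and for every fixed $p\in(0,1)$, TCM takes at least $n^{1/2-\eta}$ time and sends at least $n^{5/4-\eta}$ messages with probability $1-o(1)$.*

*Proof.* No token except the leader is free at the hub. Until the leader enters a branch, the owners and pointers in that branch therefore agree with those of the isolated branch driven by the same walks. The isolated branches are independent. Call a branch *long* if the event of Lemma III.4 holds for it.

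Let $t_1=C\log n$ and $D=\lceil\sqrt L\log n\rceil$. With probability $1-o(1)$, all of the following hold.

1. Every walk $X_x$ has reached the hub by time $t_1$, by Lemma III.1.
2. At least $R^k2^{-k-2}$ branches are long, by Lemma III.4 and independence.
3. The leader makes at most $L$ moves by time $t_1+L/4$.
4. At time $t_1$, every route has an occupied node within $O(\log n)$ steps, by Lemma II.1(c).
5. For each token present at $t_1$, followed through its mergers, the number of clock ticks at its current node since $t_1$ stays within $D/3$ of the elapsed time, up to time $t_1+L/4$.

In item 5, each count is a Poisson process of rate one. The failure probability is at most $2ne^{-cD^2/L}=o(1)$.

Since $L=o(R^k2^{-k})$, at least $R^k2^{-k-3}$ long branches are not entered by the leader by time $t_1+L/4$. In each of them, the route from $N$ to the hub is fixed throughout $[t_1,t_1+L/4]$.

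By item 4, we can choose $\Omega(L/D)$ tokens on this route at time $t_1$ that are at least $D$ steps apart and at least $L/2$ steps from the hub. By item 5, during the interval they meet neither each other nor the hub, and each makes at least $L/5$ moves. Thus $T_{run}\ge L/4$, and the number of messages is
$$\Omega\big(R^k2^{-k}L^{3/2}/\log n\big).$$

Put $\kappa=1/(2\log_2R)$. Then $R^k=\Theta(\sqrt n)$, $2^k=\Theta(n^\kappa)$ and $L=\frac12R^k2^{-5k}$. The two bounds become $\Omega(n^{1/2-5\kappa})$ and $\Omega(n^{5/4-17\kappa/2}/\log n)$. Choose $B$ so that $9\kappa<\eta$. ∎

**Remark III.1.** The constant $m$ supplied by Appendix A is very large. The separation is asymptotic, and we make no claim about networks of practical size.

## IV. Performance Analysis on General Graphs

Write $H=T_{CRW}$, and note that $H\ge1/2$. Two tokens in CRW move as independent walks until they meet. By Markov's inequality and iteration, two independent walks of rate $p$ fail to meet by time $t$ with probability at most $2^{-\lfloor pt/(2H)\rfloor}$. This has three standard consequences (compare [4], [9]).

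**(F1)** For $q\ge\log n$, all pairs of walks $X_x,X_y$ meet by time $CHq$ with probability at least $1-e^{-q}$. In that case only the leader is still free.

**(F2)** By the coupling inequality, after time $t_{mix}=CH\log n$ a walk from any node is in any given set $A$ with probability at least $\pi(A)/2\ge|A|/(4|E|)$.

**(F3)** We have $|E|\le6\Delta H$. Indeed, two stationary walks of rate one meet by time $2H$ with probability at least $1/2$. Counting their entrances to the diagonal bounds this probability by $(1+4H)\sum_v\pi(v)^2\le3H\Delta/|E|$.

### A. Arbitrary UIDs

**Theorem IV.1.** *For every connected graph of maximum degree $\Delta$, every UID order and every fixed $p\in(0,1)$,*
$$T_{TCM}\le C\sqrt\Delta\,T_{CRW}\log n,\qquad M_{TCM}\le Cn\Delta^{1/4}(T_{CRW}\log n)^{3/2}.$$

*Proof.* **Time.** Fix $q\ge\log n$. Let $t_1=CHq$ and $\ell=\lceil qH\sqrt\Delta\rceil$, and suppose that only the leader is free at time $t_1$.

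For every route with at least $\ell$ nodes at that time, consider the set of its first $\ell$ nodes. Observe the leader at $r=\lceil48\sqrt\Delta\rceil$ later times, spaced $t_{mix}$ apart. By (F2) and (F3), it misses a given one of these sets with probability at most $e^{-r\ell/(4|E|)}\le e^{-2q}$. It therefore visits all of them with probability at least $1-e^{-q}$. Shorter routes already end at a node it owns. Lemma II.2, applied at time $t_1+rt_{mix}$, gives
$$\Pr\{T_{run}>CH\sqrt\Delta\,q\}\le3e^{-q}\qquad(q\ge\log n).\tag{1}$$
Integration proves the first bound.

**Messages.** Take $q=4\log n$ and let $t_2=CH\sqrt\Delta\,q$ as in (1). Messages are sent at a rate no greater than the number of tokens. At most $nt_1$ are sent on average before $t_1$. By (1) and (F1), times after $t_2$ and the event that a second token is free at $t_1$ together contribute $O(t_2)$.

Suppose now that only the leader is free at $t_1$. All other tokens obey the same rule, so we may choose which one to regard as lost in a merger. Remove the arriving token, unless it is the leader, in which case remove the resident.

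The *gap* of a chasing token is the number of steps along its route to the next token. By Lemma II.1(c), the largest gap at $t_1$ has mean $O(t_1)$. A gap falls by one when its token moves, and rises by at most one when the token at its far end moves. No other move increases it. It is thus dominated by a symmetric simple random walk of rate two, and the token is removed by the time that walk reaches zero.

Started from $g$, such a walk avoids zero for time $t$ with probability at most $Cg/\sqrt t$. The remaining messages therefore have mean at most
$$\int_0^{t_2}\Big(1+\frac{Cnt_1}{\sqrt t}\Big)dt=O\big(t_2+nt_1\sqrt{t_2}\big),$$
which proves the second bound. ∎

Theorems III.1, III.2 and IV.1 determine the worst-case exponents.

**Corollary IV.1.** *Fix $p\in(0,1)$. The maximum of $T_{TCM}/T_{CRW}$ over connected $n$-node graphs and UID orders is $n^{1/2+o(1)}$. Over graph families with $T_{CRW}=O(\log n)$ and arbitrary UID orders, the suprema of the growth exponents of $T_{TCM}$ and $M_{TCM}$ are $1/2$ and $5/4$.*

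### B. Random UIDs

The next proof adapts the degree-reduction and path-counting argument used by Blelloch, Fineman and Shun [10] for random greedy independent sets.

**Theorem IV.2.** *For every connected graph, every fixed $p\in(0,1)$ and a uniformly random UID order, $T_{TCM}\le C\,T_{CRW}^2\log^4n$. The average includes the choice of the order.*

*Proof.* Sample the walks first. With probability $1-O(1/n)$, all pairs meet by $t_1=CH\log n$, and each walk visits at most $S=Ct_1$ nodes by then. Fix such walks. Reveal the tokens in decreasing UID order, with rank one for the leader.

At stage $r$, the first $r$ ranks are known. An unrevealed token $y$ *threatens* a node $z$ if no revealed token visits $z$ while free by time $t_1$, but $y$ would do so if it had rank $r+1$. Threats only disappear as $r$ grows. All threats to $z$ disappear when one of them is drawn.

If more than $4(n/r)\log n$ tokens threaten $z$ at stage $r$, then each of the first $r$ draws missed a set of at least that size. This has probability at most $n^{-4}$. We may therefore assume that it happens for no $r$ and $z$.

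Let $y_1,\dots,y_j$ be consecutive distinct owners along a route at time $t_1$, all with ranks in $(r,2r]$. The first node of the route owned by $y_{i+1}$ is the target of a pointer set by $y_i$, so it lies in $X_{y_i}[0,t_1]$. Moreover, $y_{i+1}$ threatens it at stage $r$.

Given stage $r$, there are thus at most $n(4S(n/r)\log n)^j$ candidate sequences. Each receives decreasing ranks in $(r,2r]$ with probability at most $(2r/n)^j/j!$. The probability that some candidate does so is at most
$$n(8S\log n)^j/j!,$$
which is below $n^{-3}$ for $j=\lceil60S\log n\rceil$.

Take $r=1,2,4,\dots$. With probability $1-O(1/n)$, every route has $O(S\log^2n)$ owners, and hence $O(S^2\log^2n)$ nodes. Lemma II.2 then gives $T_{run}=O(H^2\log^4n)$ with probability $1-O(1/n)$. By (1), which holds for every order, the exceptional event adds $O(H\log n)$ to the mean. ∎

## V. Conclusions

The advantage of TCM over CRW does not extend to arbitrary topologies and identifiers. Chasing gains a factor of about $\sqrt n$ on complete graphs [1], and in the worst case it loses a factor of $n^{1/2+o(1)}$. An exponential slowdown needs both high degrees and an unfavorable UID order. In particular, the cable networks are handled in polylogarithmic average time once the UIDs are shuffled. We leave open whether the quadratic dependence on $T_{CRW}$ in Theorem IV.2 can be made linear.

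## Appendix A

*Proof of Lemma III.2.* Changing $p$ only rescales time for the free tokens, so take $p=1$. Condition throughout on the walks of the earlier groups.

Call the token born at $s_a$ token $a$, for $1\le a\le m$. A smaller index means a larger UID. Let $Z_a(t)$ be the distance of its walk from $v-1$ along the cable, so that $Z_a(0)=2a$ and the stations are at the even positions. Once the walk is at a junction, continue $Z_a$ independently as a simple random walk on $\mathbb Z$. The $Z_a$ are then independent simple random walks.

Define the *displacement* $d_a=Z_a-2a+2$. Token $a$ has stopped being free by the time $d_a=0$, because $s_{a-1}$ has a larger UID. Let $\rho_a$ be the first time at which $Z_a=2m$. The displacement at that time is $r_a=2(m-a+1)$.

Put $\sigma_a=\min(\tau_a,\rho_a)$, and call token $a$ *active* before $\sigma_a$. Define
$$\Phi(t)=\sum_{a=1}^m\mathbb E\big[d_a(t);\,\sigma_a>t\big].$$

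**Step 1: $\Phi$ controls the chance of reaching $A$.** Let the cables at $v$ have weights $w_i$ and middles $z_i$. Let $w=R^{h(v)}$ be the weight of the backbone cable of $v$. Write $g_i$ for the probability that a walk from $z_i$ reaches $A$ before a junction smaller than $v$. Conditioning on the first middle reached from $v$ gives
$$f_A(v)=\frac1{\deg(v)}\sum_iw_ig_i.$$

From displacement $d$, the walk of token $a$ reaches $v$ before $s_{a-1}$ with probability $d/r_a$. An excursion from $v$ reaches $s_{a-1}$ along the backbone cable with probability $w/(r_a\deg v)$. It reaches $z_i$ along cable $i$ with probability $w_i/(m\deg v)$. So among $s_{a-1}$ and the middles of the other cables, $z_i$ comes first with probability at most $r_aw_i/(mw)$.

The token cannot be free at a junction smaller than $v$. By (P3), its probability of going on to visit $A$ while free is at most
$$\frac d{r_a}\sum_i\frac{r_aw_i}{mw}\,g_i\le\frac{2Kd}m f_A(v).$$
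Fix $t_0$ and apply this bound to token $a$ at time $\min(t_0,\rho_a)$. The probability in the lemma is at most
$$\frac{2Kf_A(v)}m\Big(\Phi(t_0)+\sum_ar_a\Pr\{\rho_a\le t_0\}\Big).\tag{2}$$
The last sum is at most
$$C_1(t_0)=\sum_{i\ge0}2(i+1)\Pr\{\mathrm{Poisson}(t_0)\ge2i\}<\infty,$$
which does not depend on $m$.

**Step 2: $\Phi$ becomes small.** Fix $\theta\in(0,1)$. We find $t_0=t_0(\theta)$ such that $\Phi(t_0)\le\theta m$ for all sufficiently large $m$.

The stopped displacements are nonnegative martingales, so
$$\Phi(t)=2m-\sum_a\mathbb E\big[d_a(\sigma_a);\,\sigma_a\le t\big].\tag{3}$$
In particular, $\Phi$ is nonincreasing and at most $2m$.

Let $\zeta$ be the hitting time of zero by a simple random walk $d$ started at $2$. There is an absolute constant $C_0$ such that, for $t\ge1$,
$$\Pr\{\zeta>t\}\le C_0/\sqrt t,\qquad\mathbb E[d(t)^2;\,\zeta>t]=4+\mathbb E\min(\zeta,t)\le C_0\sqrt t.$$
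Put $\delta=\theta/(2C_0)$ and $\beta=\theta^2/(16C_0)$.

Suppose that $t\ge1$, $m\ge\sqrt t/\beta$ and $\Phi(t)>\theta m$. Tokens with displacement below $\delta\sqrt t$ contribute at most $\theta m/2$ to $\Phi(t)$. Let $W$ be the number of the other active tokens at time $t$. The Cauchy–Schwarz inequality gives $(\theta m/2)^2\le C_0m\sqrt t\;\mathbb EW$, that is,
$$\mathbb EW\ge4\beta m/\sqrt t.$$

Divide $[0,2m]$ into $\lceil\beta m/\sqrt t\rceil\le2\beta m/\sqrt t$ equal intervals. Pair these $W$ tokens within intervals, according to their positions at time $t$. At most one token per interval is left over. The expected number of disjoint pairs is therefore at least $\beta m/\sqrt t$, and partners are at most $2\sqrt t/\beta$ apart.

For a pair $b<a$, let $F$ be the event that both of the following hold during $[t,2t]$:

- neither $Z_a$ nor $Z_b$ falls more than $\delta\sqrt t/2$ below its value at time $t$;
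- at some moment, $Z_a$ is even and smaller than $Z_b$.

There are $\gamma(\theta)>0$ and $t_*(\theta)\ge1$ such that $F$ has conditional probability at least $\gamma$ whenever $t\ge t_*$. To see this, require $Z_a$ to stay within $\delta\sqrt t/2$ of $Z_a(t)$. Require $Z_b-Z_b(t)$ to stay above $-\delta\sqrt t/2$, and above $(2/\beta+\delta)\sqrt t$ throughout $[3t/2,2t]$. By Donsker's theorem, this has probability bounded away from zero. It implies $F$ provided that $Z_a$ jumps in $[3t/2,2t]$, which fails with probability $e^{-t/2}$.

On $F$, the two tokens cannot both remain active through time $2t$. If they did, token $a$ would at some moment occupy a station between the birthplace and the current position of token $b$. The larger token $b$ would already have visited that station while free. Hence one of the two becomes inactive in $(t,2t]$, with displacement at least $\delta\sqrt t/2$. By (3),
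$$\Phi(t)-\Phi(2t)\ge\gamma\beta\delta m/2.\tag{4}$$

Choose an integer $J>4/(\gamma\beta\delta)$, put $t_0=2^Jt_*$, and let $m\ge\sqrt{t_0}/\beta$. If $\Phi(t_0)>\theta m$, then (4) applies at $t_*,2t_*,\dots,2^{J-1}t_*$. The total decrease would exceed $2m$, which is impossible. So $\Phi(t_0)\le\theta m$.

**Step 3: choice of $m$.** We may assume $\varepsilon<1$. Take $\theta=\varepsilon/(4K)$ and an even $m\ge\max(\sqrt{t_0}/\beta,\,C_1(t_0)/\theta)$. Then (2) is at most $\varepsilon f_A(v)$. None of these choices depends on $k$, $v$, $A$ or the earlier groups. ∎

## Appendix B

*Proof of Lemma III.3.* For $1\le v\le y\le N$, let $\psi(v,y)$ be the probability that the skeleton from $v$ visits $y$ before any junction smaller than $v$. To reach the middle of a shortcut, a walk must first be at one of its two ends. It therefore suffices to prove that, for every $y\ge1$,
$$\sum_{v=1}^{y}\psi(v,y)\le16.$$

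Let $\Gamma_v$ be the Green function of the skeleton killed on reaching a junction smaller than $v$. For the skeleton started at $y$, let $y=\xi_0>\xi_1>\cdots$ be its successive minima, which end at $0$. Reversibility, (P3) and Lemma III.1 give
$$\psi(v,y)\le\Gamma_v(v,y)=\frac{\deg y}{\deg v}\,\Gamma_v(y,v)\le8R^{h(y)-h(v)}\Pr\{v\in\{\xi_0,\xi_1,\dots\}\}.$$
Consequently, with $R^{-h(0)}=0$,
$$\sum_{v=1}^{y}\psi(v,y)\le8R^{h(y)}\,\mathbb E\sum_iR^{-h(\xi_i)}.\tag{5}$$

Suppose that $\xi_i=v\ge1$. The next minimum is reached in one of two ways.

- The skeleton crosses the backbone cable of $v$. Each visit to $v$ leads to this with probability at most $1/K$, so by Lemma III.1 the total probability is at most $4/K$. By (P1), the height falls by at most one.
- The skeleton crosses a shortcut that bypasses $v$. By (P2), the new height is at least $h(v)+1$.

Thus the conditional mean of $R^{-h(\xi_{i+1})}$ is at most
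$$\Big(\frac{4R}K+\frac1R\Big)R^{-h(\xi_i)}\le\frac12R^{-h(\xi_i)}.$$
The expectation in (5) is at most $2R^{-h(y)}$, which gives the bound $16$. ∎
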